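\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\rp}{\mathsf{p}}
\newcommand{\ry}{\mathsf{y}}
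\newcommand{\rz}{\mathsf{z}}
\DeclareMathOperator{\dist}{dist}

\title{Correcting Auto-Differentiation to Full Order\\ for General Linear ODE-Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of the accuracy of an ODE solver survives in the gradient that auto-differentiation computes through it? When the weights vary with depth, this gradient can be wrong by $\cO(1)$ at individual layers. Xu, Chen and Li repaired it to second order for Leapfrog and for two-stage explicit Runge--Kutta methods. We show that the full order can be recovered for every zero-stable general linear method, a class that includes Runge--Kutta and linear multistep methods. For a method of order $r$ we construct a banded matrix, independent of the model and the data, that maps the weight gradient to the gradient of the neural ODE with error $\cO(h^r)$ at every layer, including the first and the last. The rate is optimal, and for multistep methods we characterize all finite filters that attain it. Gradient descent with the corrected gradient follows the training of the neural ODE to order $r$. It does so for all iterations when the latter converges to a nondegenerate minimum or interpolant.
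\end{abstract}

\section{Introduction}

Does a high-order ODE-net contain a high-order gradient? A neural ODE \cite{CRBD} is driven by a weight function $\theta(t)$, and an ODE-net is the network obtained by discretizing it with step $h=1/L$. A scheme of order $r$ reproduces the loss up to $\cO(h^r)$, but the gradient behaves much worse. Xu, Chen and Li \cite{XCL} observed that for Leapfrog, Midpoint, Ralston and Nystr\"om nets, the output of auto-differentiation oscillates from layer to layer with an amplitude that does not decrease with $h$.

They proved two corrections, each with error $\cO(h^2)$. For Leapfrog, they average the gradient with weights $[\frac14,\frac12,\frac14]$ and use special boundary rows. For two-stage explicit Runge--Kutta (RK) methods, they assemble a new gradient from the hidden states and their adjoints. Their theorems cover no other linear multistep method (LMM) and no order above two. Three questions remain:
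\begin{itemize}
\item \emph{What is the structure of the error for an arbitrary scheme?}
\item \emph{Can order $r$ be recovered at every layer from the weight gradient alone?}
\item \emph{Does that order persist through training?}
\end{itemize}

We answer them for zero-stable general linear methods, explicit or implicit, on uniform grids. The contribution of each stage to the gradient splits into a smooth profile and a parasitic part. The profiles are individually wrong, but when evaluated at a common time they add up to the true gradient. The parasitic part is annihilated to order $r$ by a difference operator that depends only on the scheme. This leads to a linear post-processing $\bar G$ of the weight gradient with
\[
\max_{0\le t\le1}\Big|\bar G(t)-\frac{\delta\cE}{\delta\theta}(t)\Big|\le Ch^r .
\]
It needs no hidden state, no adjoint and no further evaluation of the network, and it imposes no additional order condition. For $r=2$, the regularity assumed in \cite{XCL} suffices.

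The question belongs to the long comparison between ``discretize-then-optimize'' and ``optimize-then-discretize''. For RK methods, the discrete adjoints at the grid points inherit the order of the method \cite{Sandu06,Walther}; see also \cite{SanzSerna}. One can therefore obtain an order $r$ gradient by interpolating the states and adjoints of every sample and evaluating new Jacobians, as suggested in \cite[Section~5]{XCL}. For RK methods, our contribution is that the weight gradient, already summed over the samples, is enough. Without a correction, Hager's theory of RK discretizations in optimal control \cite{Hager} requires positive weights and extra order conditions.

Less is known for multistep methods. The oscillating mode in the Leapfrog adjoint was noticed in \cite{ST}. Discrete adjoints of LMMs are in general inconsistent, although the derivative with respect to the initial value keeps the full order \cite{Sandu08}. For backward differentiation formulas (BDF), Beigel et al.\ \cite{BMWB} prove first-order convergence of the adjoints in the interior, and convergence of their integrals on the whole interval. Albi, Herty and Pareschi \cite{AHP} find that the interior adjoint recursion keeps its order for BDF and loses it for Adams methods. Another route is to design special schemes that satisfy adjoint order conditions \cite{LS}. We know of no earlier full-order result that holds up to the boundary for an arbitrary zero-stable method. As for training, Marion et al.\ \cite{MWSB} prove that forward Euler nets converge to a trained neural ODE, over finite times and, under a Polyak--\L ojasiewicz condition, over infinite time. For higher-order nets, \cite{XCL} gives numerical evidence.

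Two of our tools are classical. The splitting into smooth and parasitic components comes from asymptotic error expansions \cite{Gragg,HL,Hairer}, and the average $[\frac14,\frac12,\frac14]$ is Gragg's smoothing step. Here the parasitic components have size $\cO(1)$, so they must be removed through $r$ orders. Averaging against B-splines to extract hidden accuracy is due to Bramble and Schatz \cite{BS}.

Section~\ref{sec:prelim} sets up the problem and describes the oscillations (Proposition~\ref{prop:structure}). Section~\ref{sec:mod} constructs the correction and gives its accuracy (Theorem~\ref{thm:main}), its sharpness (Theorem~\ref{thm:sharp}) and its effect on training (Theorem~\ref{thm:train}). Section~\ref{sec:ex} lists explicit formulas. The two longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Neural ODEs and general linear ODE-nets}

The neural ODE with state $z\in\R^d$ and weights $\theta:[0,1]\to\R^n$ is
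\begin{equation}\label{eq:ode}
\dot z=f(z,\theta(t)),\qquad z(0)=x .
\end{equation}
Put $h=1/L$, $t_l=lh$ and $t_{l,i}=(l+c_i)h$. A general linear method with $\nu$ stages propagates a stack $\ry_l$ of vectors in $\R^d$ by
\begin{equation}\label{eq:glm}
\xi_l=\sU\ry_l+h\sA f_l,\qquad \ry_{l+1}=\sV\ry_l+h\sB f_l,\qquad
f_l=\big(f(\xi_{l,i},\theta_{t_{l,i}})\big)_{i=1}^\nu,
\end{equation}
for $l_0\le l<L$. Its output is $\rz_L=\sd^\top\ry_L$. We suppress Kronecker products with the $d\times d$ identity and write $\se$ for a vector of ones. The method is started by finitely many further stages,
\[
\xi^{\rm in}=\se x+h\sA^{\rm in}f^{\rm in},\qquad
\ry_{l_0}=\su_0x+h\sB^{\rm in}f^{\rm in},\qquad
f^{\rm in}_i=f(\xi_i^{\rm in},\theta_{c_i^{\rm in}h}).
\]
All coefficients, and the integer $l_0\ge0$, are independent of $L$. The times $t_{l,i}$ and $c_i^{\rm in}h$ are called \emph{nodes}. We assume that they lie in $[0,1]$, so that $-l_0\le c_i\le1$. The net has one weight $\theta_\tau$ for each node $\tau$, and $\Theta=\{\theta_\tau\}$. Evaluating the net at a function $\theta$ means taking $\theta_\tau=\theta(\tau)$.

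\begin{assumption}\label{as:scheme}
The scheme has the following properties.
\begin{itemize}
\item[a)] Zero-stability: $\sup_{j\ge0}|\sV^j|<\infty$.
\item[b)] Consistency: $\sV\su_0=\su_0$, $\sU\su_0=\se$, $\sd^\top\su_0=1$, and $\sB\se=\su_0+(I-\sV)\su_1$ for some $\su_1$.
\item[c)] Order $r\ge1$: applied to $\dot z=F(t,z)$ in any dimension, with $\|F\|_{C^r}<\infty$, the scheme gives
\[
\rz_L=z(1)+\cO(h^r),\qquad
\ry_l=\su_0z(t_l)+\sum_{0<j<r}h^jY_j(t_l)+\cO(h^r).
\]
The functions $Y_j\in C^{r-j}[0,1]$ do not depend on $h$. Their norms and the implied constants are bounded in terms of $\|F\|_{C^r}$.
\end{itemize}
\end{assumption}

Part c) is ordinary convergence of order $r$ of the forward pass. The expansion is the Taylor polynomial of whatever $\ry_l$ is meant to approximate. The assumption holds for an RK method of classical order $r$, with $\sV=1$ and $Y_j=0$ \cite[Section~II.3]{HNW}. It holds for a zero-stable LMM of order $r$ whose starting values have error $\cO(h^r)$, with $\ry_l=(\rz_l,\rz_{l-1},\dots)$ and $\sV$ the companion matrix \cite[Section~III.4]{HNW}. This includes Leapfrog with an Euler start. For other methods, see \cite[Section~III.8]{HNW}.

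By a) and b), $1$ is a semisimple eigenvalue of $\sV$. We define the \emph{parasitic polynomial} $q$ by requiring that
\begin{equation}\label{eq:q}
(\zeta-1)q(\zeta)\ \text{is a scalar multiple of the minimal polynomial of }\sV,\qquad q(1)=1,
\end{equation}
and we put $\kappa=\deg q$. Thus $q=1$ for RK methods and $q=(1+\zeta)/2$ for Leapfrog.

\subsection{Gradients of neural ODEs and ODE-nets}

Let $\mu$ be the distribution of the samples $(x,y)$, and let $\ell(z)=\frac12|g(z)-y|^2$. The two losses are
\[
\cE(\theta)=\int\ell(z(1))\,d\mu,\qquad E(\Theta)=\int\ell(\rz_L)\,d\mu .
\]

\begin{assumption}\label{as:model}
The function $f$ is $C^{r+1}$ and satisfies $|f|\le C(1+|\theta|^2)(1+|z|)$. The function $g$ has a locally Lipschitz derivative, $\mu$ has compact support, and $\theta\in C^r[0,1]$.
\end{assumption}

Both assumptions are in force throughout. We write $\|\cdot\|$ for the supremum norm. Estimates hold for all sufficiently large $L$. Their constants and the threshold for $L$ depend only on the scheme, $f$, $g$, the support of $\mu$ and a bound for $\|\theta\|_{C^r}$.

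The exact trajectories stay in a compact set, and we cut off $f$ and $\ell$ outside a neighborhood of it. By Assumption~\ref{as:scheme}, the stage at a node $\tau$ is $z(\tau)+\cO(h)$, so the net does not see the cutoff. For implicit schemes, this selects the solution of the stage equations near the trajectory.

Adjoints and gradients are row vectors, transposed without comment when added to weights. The gradient of the neural ODE is
\begin{equation}\label{eq:G}
G[\theta](t):=\frac{\delta\cE}{\delta\theta}(t)=\int p(t)f_\theta(t)\,d\mu,\qquad
-\dot p=pf_z,\quad p(1)=\ell'(z(1)),
\end{equation}
where $f_z(t)$ and $f_\theta(t)$ are the Jacobians of $f$ at $(z(t),\theta(t))$. It belongs to $C^r[0,1]$. Both gradients and our correction are linear in $\mu$, and our constants are uniform over the samples. We therefore \emph{prove all gradient estimates for a single sample}. The proofs use the regularity of $\ell$ but not its quadratic form.

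By the implicit function theorem, a step of \eqref{eq:glm} can be written as
\[
\ry_{l+1}=\sV\ry_l+h\Phi(\ry_l,\theta_{t_{l,1}},\dots,\theta_{t_{l,\nu}},h),
\]
where $\Phi$ has bounded continuous derivatives up to order $r+1$. Let $\partial_i\Phi$ be its derivative in the $i$th weight. Reverse-mode auto-differentiation computes
\begin{equation}\label{eq:ad}
\lambda_L=\ell'(\rz_L)\sd^\top,\qquad
\lambda_l=\lambda_{l+1}(\sV+h\partial_\ry\Phi),\qquad
\gamma_{l,i}=\lambda_{l+1}\partial_i\Phi .
\end{equation}
At every node $\tau$ not used by the starting stages,
\begin{equation}\label{eq:node}
L\,\partial_{\theta_\tau}E=\sum_{(l,i):\ t_{l,i}=\tau}\gamma_{l,i}.
\end{equation}
The following standard fact says that this gradient is accurate when tested against smooth functions.

\begin{lemma}\label{lem:weak}
For $v\in C^r([0,1];\R^n)$,
\[
\Big|\sum_\tau\partial_{\theta_\tau}E\;v(\tau)-\int_0^1Gv\,dt\Big|\le Ch^r\|v\|_{C^r}.
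\]
\end{lemma}

\begin{proof}
Let $\|v\|_{C^r}=1$. Differentiating the net in the direction $v$ gives the same scheme applied to \eqref{eq:ode} together with
\begin{equation}\label{eq:var}
\dot w=\partial_zf(z,\theta)w+\partial_\theta f(z,\theta)v,\qquad w(0)=0 .
\end{equation}
This system has a $C^r$ field, which we cut off for large $w$. By Assumption~\ref{as:scheme}c), the derivative of $\rz_L$ is $w(1)+\cO(h^r)$. The sum therefore equals $p(1)w(1)+\cO(h^r)$. Finally, $\frac{d}{dt}(pw)=Gv$.
\end{proof}

\subsection{Structure of the oscillations}

Lemma~\ref{lem:weak} gives no convergence for test functions concentrated on a few layers. The next proposition describes the gradient on that scale. Let $\sS$ be the shift, $(\sS a)_l=a_{l-1}$.

\begin{proposition}\label{prop:structure}
For a single sample there are functions $\Gamma_{i,j}$, independent of $h$ and with $\|\Gamma_{i,j}\|_{C^{r-j}}\le C$, such that
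\[
\gamma_{l,i}=\Gamma_i(t_{l,i},h)+\omega_{l,i},\qquad
\Gamma_i(t,h)=\sum_{j=0}^{r-1}h^j\Gamma_{i,j}(t),
\]
and the following hold.
\begin{itemize}
\item[(i)] $\omega_{l,i}=\cO(1)$, and $(q(\sS)^r\omega_{\cdot,i})_l=\cO(h^r)$ for $l_0+r\kappa\le l<L$.
\item[(ii)] $\sum_{i=1}^\nu\Gamma_i(t,h)=G(t)$ for all $t\in[0,1]$ and all $h$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:structure}. The proposition identifies two sources of error. First, different stages sample different profiles $\Gamma_i$. This is the only source for RK methods, where $\omega=\cO(h^r)$. Second, the terminal value $\lambda_L$ excites the other eigenvalues of $\sV$. Those on the unit circle produce oscillations through the whole net, as for Leapfrog. Those inside the circle produce a boundary layer at the output, as for BDF.

\section{Modified auto-differentiation for general linear ODE-nets}\label{sec:mod}

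\subsection{Modified gradient}

We test the gradient against a kernel that treats all stages alike and contains the factor $q(\sS)^r$. Let $\cP$ denote the polynomials of degree less than $r$, with scalar, vector or matrix values. Let $B_r$ be the B-spline obtained by convolving $r$ copies of the indicator of $[0,1)$. Define
\begin{equation}\label{eq:phi}
\phi(x)=\sum_{j=0}^{r\kappa}Q_jB_r(x+j-r\kappa),\qquad\text{where}\quad
\sum_jQ_j\zeta^j=q(\zeta)^r .
\end{equation}
Then $\int\phi=1$, and $\phi$ is supported in $[0,m]$ with $m=r(\kappa+1)$.

\begin{lemma}\label{lem:kernel}
Let $s\in\R$.
\begin{itemize}
\item[(i)] $\sum_{l\in\mathbb Z}(\phi\pi)(l-s)=\int\phi\pi$ for every $\pi\in\cP$.
\item[(ii)] For every sequence $a$,
\[
\sum_l\phi(l-s)a_l=\sum_lB_r(l-s-r\kappa)\,(q(\sS)^ra)_l .
\]
Both sides involve only entries $a_l$ with $s\le l\le s+m$.
\item[(iii)] The functionals $\pi\mapsto\int\pi(x)\phi(x-j)\,dx$, $0\le j<r$, form a basis of the dual of the scalar space $\cP$.
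\end{itemize}
\end{lemma}

\begin{proof}
For $B_r$ in place of $\phi$, (i) is Schoenberg's identity \cite{Schoenberg}. It is clear for $r=1$. For $r\ge2$, the sum is a continuous periodic function of $s$. Its nonconstant Fourier coefficients vanish because $\widehat B_r$ has zeros of order $r$ at the nonzero integer frequencies. The identity passes to translates and their linear combinations.

Part (ii) is a change of summation index. For (iii), the polynomial $s\mapsto\int\pi(x+s)\phi(x)\,dx$ has the same leading term as $\pi$. If it vanishes at $0,\dots,r-1$, then $\pi=0$.
\end{proof}

By (iii), there is a unique combination $\psi=\sum_{j=0}^{r-1}d_j\phi(\cdot-j)$ with $\int\psi\pi=\pi(0)$ for all $\pi\in\cP$. In particular, $\sum d_j=1$. Put
\[
\phi_s(t)=h^{-1}\phi(t/h-s),\qquad \psi_h(t)=h^{-1}\psi(t/h).
\]
Fix an integer $M\ge m+r-1$ that exceeds $l_0$ and all $c_i^{\rm in}$. Call $s$ \emph{regular} if $[s,s+m]\subset[M,L-M]$. In that case $[sh,(s+m)h]$ contains no starting node, and every integer $l$ with $l+c_i\in[s,s+m]$ satisfies $l_0\le l<L$.

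For $L\ge3M$ and $1\le b\le\lfloor(L-M)/(2M)\rfloor$, define the blocks and their right halves by
\[
I_b=[2(b-1)Mh,\,2bMh),\qquad I_b^+=[(2b-1)Mh,\,2bMh].
\]
Enlarge the first and last $I_b$, leaving the $I_b^+$ unchanged, so that the blocks partition $[-Mh,1]$. Each still has length $\cO(h)$. The correction has two steps.

\begin{enumerate}
\item \emph{Fit.} For each $b$, let $\pi_b\in\cP$ be the unique solution of
\begin{equation}\label{eq:fit}
\int\pi_b\phi_s\,dt=\sum_\tau\phi_s(\tau)\,\partial_{\theta_\tau}E,\qquad
s=(2b-1)M+j,\quad 0\le j<r .
\end{equation}
These $s$ are regular, and the $\phi_s$ are supported in $I_b^+$.
\item \emph{Glue.} Let $u=\pi_b$ on $I_b$, and define on $[0,1]$
\begin{equation}\label{eq:Gbar}
\bar G[\Theta]=\psi_h*u .
\end{equation}
\end{enumerate}

At the nodes, $\bar G=\mathsf T\,(L\nabla_\Theta E)$ for a matrix $\mathsf T$ whose entries and bandwidth are bounded independently of $L$. It is determined by $r$, $q$, $M$ and the nodes. Applying it takes $\cO(nL)$ operations, whatever the number of samples.

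Let $\cV_h$ be the space of functions $v=\psi_h*u$ on $[0,1]$ such that $u$ equals some $\pi_b\in\cP$ on each $I_b$. It contains the constants. We shall use three facts:
\begin{align}
&\sup_{I_b}|\pi|\le C\max_{0\le j<r}\Big|\int\pi\,\phi_{(2b-1)M+j}\,dt\Big|
&&\text{for }\pi\in\cP,\label{eq:unisolvent}\\
&v=\pi_b\ \text{on }I_b^+,\qquad \|u\|\le C\|v\|
&&\text{for }v\in\cV_h,\label{eq:core}\\
&\dist(a,\cV_h)\le Ch^r\|a\|_{C^r}
&&\text{for }a\in C^r[0,1].\label{eq:approx}
\end{align}
The first is Lemma~\ref{lem:kernel}(iii) after scaling. The second holds because $\psi$ is supported in $[0,M]$ and reproduces $\cP$. For the third, extend $a$ to a $C^r$ function and let $\pi_b$ be its Taylor polynomial at a point of $I_b^+$. Then $u=a+\cO(h^r)$ and $\psi_h*a=a+\cO(h^r)$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:scheme} and~\ref{as:model}, the modified gradient satisfies
\[
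\max_{0\le t\le1}\Big|\bar G[\theta](t)-\frac{\delta\cE}{\delta\theta}(t)\Big|\le Ch^r .
\]
\end{theorem}

\begin{proof}
Let $s$ be regular. By \eqref{eq:node} and Proposition~\ref{prop:structure},
\begin{align*}
\sum_\tau\phi_s(\tau)\partial_{\theta_\tau}E-\int G\phi_s
&=\underbrace{\sum_i h\sum_l\phi_s(t_{l,i})\omega_{l,i}}_{\text{Term I}}\\
&\quad+\underbrace{\sum_i\Big(h\sum_l\phi_s(t_{l,i})\Gamma_i(t_{l,i},h)-\int\phi_s\Gamma_i\Big)}_{\text{Term II}}
+\underbrace{\int\phi_s\Big(\sum_i\Gamma_i-G\Big)}_{\text{Term III}} .
\end{align*}
Term I is $\cO(h^r)$ by Lemma~\ref{lem:kernel}(ii), applied at $s-c_i$, and Proposition~\ref{prop:structure}(i). On the support of $\phi_s$, each $h^j\Gamma_{i,j}$ differs by $\cO(h^r)$ from a Taylor polynomial of degree less than $r-j$. Hence Term II is $\cO(h^r)$ by Lemma~\ref{lem:kernel}(i). Term III vanishes by Proposition~\ref{prop:structure}(ii).

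Thus $\int(\pi_b-G)\phi_s=\cO(h^r)$ for each $s$ in \eqref{eq:fit}. Extend $G$ to a $C^r$ function, and apply \eqref{eq:unisolvent} to the difference between $\pi_b$ and a Taylor polynomial of $G$ at a point of $I_b^+$. This gives $u=G+\cO(h^r)$ on $[-Mh,1]$. Therefore $\bar G=\psi_h*G+\cO(h^r)=G+\cO(h^r)$.
\end{proof}

\subsection{Sharpness of the modification}

Neither the exponent in $h^r$ nor the exponent in $q^r$ can be improved. Recall that an LMM
\[
\sum_j\rho_j\rz_{l+j}=h\sum_j\sigma_jf(\rz_{l+j},\theta_{t_{l+j}})
\]
has characteristic polynomials $\rho=\sum\rho_j\zeta^j$ and $\sigma=\sum\sigma_j\zeta^j$. Here $q(\zeta)=\rho(\zeta)/(\rho'(1)(\zeta-1))$.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(a)] For every scheme there are $f,g,\mu$ and $c>0$ with the following property. Any approximation of $G[\theta](t)$ computed from $f,g,\mu$ and $\Theta$ has error at least $ch^r$ for some $\theta$ with $\|\theta\|_{C^r}\le1$.
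\item[(b)] Let the scheme be an LMM with $\rho$ and $\sigma$ coprime, and let $T(\zeta)=\sum T_j\zeta^j$ be a fixed Laurent polynomial. The estimate
\begin{equation}\label{eq:filter}
L\sum_jT_j\,\partial_{\theta_{t_{l-j}}}E=G(t_l)+\cO(h^r),\qquad l_1\le l\le L-l_1,
\end{equation}
holds for some fixed $l_1$ and all data satisfying Assumption~\ref{as:model} if and only if
\begin{equation}\label{eq:criterion}
T/q^r\ \text{is a Laurent polynomial}\qquad\text{and}\qquad T(\zeta)=1+\cO((\zeta-1)^r)\ \text{as }\zeta\to1 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $d=n=1$, $f=\theta$, $g(z)=z$ and $x=y=0$, so that $G=\int_0^1\theta$. The numbers $\tau/h$ lie in a fixed finite set modulo $1$. Choose a smooth $1$-periodic $\chi$ that vanishes on this set, with $\|\chi\|_{C^r}\le1$ and $c=\int_0^1\chi>0$. The two functions $\pm h^r\chi(t/h)$ both give $\Theta=0$, and their gradients are $\pm ch^r$.

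(b) All $c_i$ are integers. Away from a bounded number of end layers, \eqref{eq:node} and Proposition~\ref{prop:structure} give
\[
L\partial_{\theta_{t_l}}E=G(t_l)+\omega_l,\qquad q(\sS)^r\omega=\cO(h^r).
\]
Under the first condition in \eqref{eq:criterion}, the left side of \eqref{eq:filter} is therefore $\sum_jT_jG(t_{l-j})+\cO(h^r)$. The second condition then gives \eqref{eq:filter}.

Conversely, take $f=z+\theta$, $g(z)=z$, $x=0$, $y=-1$ and $\theta=0$, so that $G(t)=e^{1-t}$. For fixed $j$ and large $L$, the number $L\partial_{\theta_{1-jh}}E$ is the impulse response $a_j(h)$ of the linear recursion. It is given by the expansion at $\zeta=\infty$
\[
\sum_{j\ge0}a_j(h)\zeta^{-j}=\frac{\sigma(\zeta)}{\rho(\zeta)-h\sigma(\zeta)}
=\sum_{k\ge0}h^k\Big(\frac{\sigma(\zeta)}{\rho(\zeta)}\Big)^{k+1}.
\]
By \eqref{eq:filter}, $\sum_iT_ia_{j+i}(h)=e^{jh}+\cO(h^r)$ for every fixed large $j$. Compare the coefficients of $h^{r-1}$. For all large $j$, the coefficient of $\zeta^{-j}$ in the product $T\cdot(\sigma/\rho)^r$ is $j^{r-1}/(r-1)!$. This rational function thus has no finite pole other than $0$ and $1$. Since $\rho$ and $\sigma$ are coprime, $T/q^r$ is a Laurent polynomial. The left side of \eqref{eq:filter} is then $T(e^h)G(t_l)+\cO(h^r)$, which forces $T(e^h)=1+\cO(h^r)$.
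\end{proof}

In particular, no single finite filter serves all multistep methods. For Leapfrog, $[\frac14,\frac12,\frac14]$ is the unique shortest second-order filter.

\subsection{Training with the modified gradient}

Let $\eta>0$ be a learning rate and $\alpha\in[0,1/\eta]$ a weight decay. Starting from $\theta^0\in C^r[0,1]$ and its samples $\Theta^0$, consider
\begin{equation}\label{eq:gd}
\theta^{k+1}=\theta^k-\eta\big(\alpha\theta^k+G[\theta^k]\big),\qquad
\Theta^{k+1}_\tau=\Theta^k_\tau-\eta\big(\alpha\Theta^k_\tau+\bar G[\Theta^k](\tau)\big).
\end{equation}
If $\mu$ has finite support, write $\cE=\frac12|R(\theta)|^2$, where $R$ collects the weighted residuals of all samples. Let $\cJ[\theta](t)$ be the matrix whose columns are the functional derivatives of the entries of $R$.

\begin{theorem}\label{thm:train}
Assume in addition that $f$ and $g$ are $C^3$. For all sufficiently large $L$,
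\begin{equation}\label{eq:train}
\max_\tau|\Theta^k_\tau-\theta^k(\tau)|\le Ch^r
\end{equation}
in each of the following situations, with $C$ independent of $k$ and $L$.
\begin{itemize}
\item[(a)] \emph{Finite training time.} The bound holds for $k\eta\le T_0$ if $\|\theta^k\|\le R_0$ for these $k$. Given $T_0$ and $R_0$, the constant does not depend on $\eta$.
\item[(b)] \emph{Nondegenerate minimum.} The bound holds for all $k\ge0$ if $\theta^k\to\theta^*$ uniformly and the Hessian $\alpha I+DG[\theta^*]$ on $L^2$ has its spectrum in $(0,2/\eta)$.
\item[(c)] \emph{Nondegenerate interpolant.} The bound holds for all $k\ge0$ if $\alpha=0$, $\mu$ has finite support, $\theta^k\to\theta^*$ uniformly, and the Gram matrix $\int_0^1\cJ[\theta^*]^\top\cJ[\theta^*]\,dt$ has its spectrum in $(0,2/\eta)$.
\end{itemize}
In (b) and (c), the sequence $\Theta^k$ converges. In (c), $E(\Theta^k)\to0$ geometrically.
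\end{theorem}

The hypotheses concern only the continuous iteration, on which the constants may depend. The proof is in Appendix~\ref{app:train}. Part (b) is the reason for the gluing step. Training errors need not be smooth, and rough weights can resonate with the parasitic modes. Functions in $\cV_h$ do not resonate, and on this space the derivative of $\bar G$ approximates the continuous Hessian in operator norm (Lemma~\ref{lem:hessian}).

\section{Examples}\label{sec:ex}

For a given scheme, Proposition~\ref{prop:structure} and Theorem~\ref{thm:sharp} yield shorter formulas than the general construction. Write $D_s=L\,\partial_{\theta_{sh}}E$. The formulas below hold outside a bounded number of layers at each end. In those layers one can use \eqref{eq:Gbar}.

\subsection{Gradient computation}

For RK methods, Proposition~\ref{prop:structure} gives a simple rule. Group the nodes by the value of $\tau/h$ modulo $1$, interpolate $r$ nearby values from each group at the desired time, and add the results. For the third-order Nystr\"om method, which is left uncorrected in \cite[Figure~1]{XCL}, this gives
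\begin{align*}
G(lh)&=D_l+\tfrac19\big(-D_{l-4/3}+8D_{l-1/3}+2D_{l+2/3}\big)+\cO(h^3),\\
G((l+\tfrac23)h)&=D_{l+2/3}+\tfrac19\big(2D_l+8D_{l+1}-D_{l+2}\big)+\cO(h^3).
\end{align*}
For the classical fourth-order RK method and $s\in\frac12\mathbb Z$,
\[
G(sh)=D_s+\tfrac1{16}\big(-D_{s-3/2}+9D_{s-1/2}+9D_{s+1/2}-D_{s+3/2}\big)+\cO(h^4).
\]

For the Milne--Simpson method, $r=4$ and $q=(1+\zeta)/2$. For BDF2, $r=2$ and $q=(3\zeta-1)/2$. Criterion \eqref{eq:criterion} gives, respectively,
\begin{align*}
G(lh)&=\tfrac1{32}\big(-D_{l-3}+9D_{l-1}+16D_l+9D_{l+1}-D_{l+3}\big)+\cO(h^4),\\
G(lh)&=\tfrac14\big(9D_{l+1}-6D_{l+2}+D_{l+3}\big)+\cO(h^2).
\end{align*}
For Adams methods, $q$ is a power of $\zeta$, so $T=1$ is admissible and only the end layers need correction. This is compatible with the order reduction in \cite{AHP}. That result concerns the individual Lagrange multipliers, whereas the gradient involves a weighted combination of them.

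\subsection{Training}

Take Leapfrog with $L$ even, $f=\theta$, $g(z)=z$, $x=0$, $y=1$, $\alpha=0$, $0<\eta<1$ and $\theta^0=0$. Then $\theta^k=1-(1-\eta)^k$ and the Gram matrix equals $1$. Since $\rz_L=2h\sum_{l\text{ odd}}\theta_{lh}$, unmodified auto-differentiation never moves the even layers. Their error tends to $1$ at every depth. With the modified gradient, Theorem~\ref{thm:train}(c) bounds the error by $Ch^2$ at all layers and all iterations.

\section{Conclusions}

The weight gradient of a zero-stable ODE-net of order $r$ determines the gradient of the neural ODE to order $r$, through a local linear map that depends only on the scheme. The same order carries over to the trained weights.

The results are asymptotic and concern uniform steps, smooth initial weights and nonstiff problems. We have not optimized the bandwidth or the constants of \eqref{eq:Gbar}, and we report no numerical experiments. We also do not claim that every modified step decreases $E$. Variable step sizes and bounds that are uniform in the stiffness are not treated here.

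\appendix

\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

We split the adjoint recursion into a smooth and a parasitic part, and show that each factor $q(\sS)$ gains one power of $h$ on the latter. We then identify the smooth part through Lemma~\ref{lem:weak}, which avoids any use of order conditions.

\subsection{A-priori expansions}

For $k\ge0$, let $\cA^k$ be the class of matrix-valued functions with
\[
a(t,h)=\sum_{j<k}h^ja_j(t)+\cO(h^k)\quad\text{uniformly on }[0,1],\qquad \|a_j\|_{C^{k-j}}\le C .
\]
Thus $\cA^0$ consists of the bounded functions. Outside $[0,1]$ we drop the remainder and continue each $a_j$ by its Taylor polynomial of degree $k-j$ at the nearer endpoint.

By Taylor's formula, $\cA^k$ is closed under products, under shifts $a(t+ch,h)$, and under composition with $C^k$ functions. Indeed, the coefficient of $h^j$ in each result involves only $a_i^{(b)}$ with $i+b\le j$ and at most $j$ derivatives of the outer function. Also, $h\cA^k\subset\cA^{k+1}$, and a member of $\cA^{k+1}$ with $a_0=0$ lies in $h\cA^k$.

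Let $Y(t,h)\in\cA^r$ be the expansion in Assumption~\ref{as:scheme}c). Evaluate the derivatives of $\Phi$ at $(Y(t,h),\theta(t+c_1h),\dots,\theta(t+c_\nu h),h)$, and put
\[
P(t,h)=\sV+h\partial_\ry\Phi\in\cA^{r+1},\qquad K_i(t,h)=\partial_i\Phi\in\cA^r .
\]
Right multiplication by $\sV$ does not increase the norm $\sup_j|\lambda\sV^j|$ of a row vector $\lambda$. Products of at most $L$ matrices $\sV+\cO(h)$ are therefore bounded. In particular $\lambda_l=\cO(1)$, and \eqref{eq:ad} becomes
\begin{equation}\label{eq:adsmooth}
\begin{gathered}
\lambda_L=p(1)\sd^\top+\cO(h^r),\qquad
\lambda_l=\lambda_{l+1}P(t_l,h)+\cO(h^{r+1}),\\
\gamma_{l,i}=\lambda_{l+1}K_i(t_l,h)+\cO(h^r).
\end{gathered}
\end{equation}

Choose a basis in which $\sV=\operatorname{diag}(I,W)$ with $I-W$ invertible. Then $W$ is power bounded and $q(W)=0$. If $\sV=I$, the second block and all terms involving it are absent. Superscripts $1,2$ refer to these blocks.

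\begin{lemma}\label{lem:split}
There are $X,N,\widetilde W\in\cA^{r+1}$, with $X$ and $N$ polynomial in $h$, such that $X(1,0)=(I,0)$, $N(t,0)=(0,I)$, $\widetilde W(t,0)=W$, and
\begin{align}
X(t+h,h)P(t,h)&=X(t,h)+\cO(h^{r+1}),\label{eq:X}\\
N(t+h,h)P(t,h)&=\widetilde W(t,h)N(t,h)+\cO(h^{r+1}).\label{eq:N}
\end{align}
\end{lemma}

\begin{proof}
Seek $X=\sum_{j=0}^rh^j(X_j^1,X_j^2)$. The coefficient of $h^0$ in \eqref{eq:X} is matched by $X_0^2=0$. For $1\le j\le r$, the coefficient of $h^j$ gives
\[
X_j(\sV-I)+\dot X_{j-1}\sV+X_{j-1}P_1+R_j=0,\qquad
R_j=\sum_{\substack{a+b+c=j\\ a\le j-2}}\frac1{b!}X_a^{(b)}P_c .
\]
Suppose that $X_a\in C^{r+1-a}$ is known for $a\le j-2$, and that $X_{j-1}^2\in C^{r+2-j}$ is known. Then $R_j\in C^{r+1-j}$. The first block is the linear ODE
\[
\dot X^1_{j-1}+X^1_{j-1}P_1^{11}=-X^2_{j-1}P_1^{21}-R_j^1 .
\]
We solve it with the value $I$ at $t=1$ if $j=1$, and with the value $0$ otherwise. This gives $X^1_{j-1}\in C^{r+2-j}$. Since $W-I$ is invertible, the second block then determines $X_j^2\in C^{r+1-j}$. We finish by setting $X_r^1=0$.

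Next seek $N=(Z,I)$ with $Z=\sum_{j=1}^rh^jZ_j$, and write $Z^+=Z(t+h,h)$. The second block of \eqref{eq:N} holds with $\widetilde W=Z^+P^{12}+P^{22}$. The first block is
\[
Z^+P^{11}+P^{21}=(Z^+P^{12}+P^{22})Z+\cO(h^{r+1}).
\]
Its coefficient of $h^j$ expresses $(I-W)Z_j$ as a polynomial in the blocks of $P_c$, $c\le j$, and in the $Z_a^{(b)}$ with $a<j$ and $a+b\le j$. By induction, this determines $Z_j\in C^{r+1-j}$.
\end{proof}

\subsection{The parasitic part}

The square matrix with block rows $X(1,h)$ and $N(1,h)$ is a polynomial in $h$ that equals $I$ at $h=0$. We can therefore write
\[
p(1)\sd^\top=\varkappa(h)X(1,h)+\beta_LN(1,h),
\]
where $\varkappa$ is analytic near $0$ and $\beta_L=\cO(1)$. Define $\beta_l=\beta_{l+1}\widetilde W(t_l,h)$. This sequence is bounded, since $W$ is power bounded.

By Lemma~\ref{lem:split}, the sequence $\varkappa X(t_l,h)+\beta_lN(t_l,h)$ satisfies the recursion in \eqref{eq:adsmooth} with defect $\cO(h^{r+1})$. By stability, it equals $\lambda_l+\cO(h^r)$. Hence
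\[
\gamma_{l,i}=\varkappa(h)X(t_l+h,h)K_i(t_l,h)+\beta_{l+1}N(t_{l+1},h)K_i(t_l,h)+\cO(h^r).
\]
As a function of $t=t_l+c_ih$, the first term lies in $\cA^r$. Let $\Gamma_i$ be its expansion without the remainder. Then
\[
\omega_{l,i}=\beta_{l+1}A_i(t_{l+1},h)+\cO(h^r),\qquad A_i(t,h)=N(t,h)K_i(t-h,h)\in\cA^r .
\]

Write $q=\sum_jq_j\zeta^j$ and let $a\in\cA^k$ with $1\le k\le r$. The recursion for $\beta$ gives
\[
\sum_jq_j\beta_{l-j}a(t_{l-j},h)=\beta_l\,\hat a(t_l,h),\qquad
\hat a(t,h)=\sum_jq_j\widetilde W(t-h,h)\cdots\widetilde W(t-jh,h)\,a(t-jh,h).
\]
The function $\hat a$ lies in $\cA^k$, and its leading coefficient is $q(W)a_0=0$. So $\hat a\in h\cA^{k-1}$. Applying this $r$ times, starting from $a=A_i$, proves (i).

\subsection{The smooth part}

Fix $v\in C_c^\infty((0,1);\R^n)$. In this step the constants may depend on $v$. Since $q(1)\ne0$, there are polynomials $b_1,b_2$ with $1=b_1q^r+(1-\zeta)^rb_2$. Apply this identity, with $\zeta=\sS$, to $\omega_{\cdot,i}$. The first term is $\cO(h^r)$ by (i). In the second, summation by parts moves $r$ differences onto $v$, without boundary terms when $h$ is small. Therefore
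\[
h\sum_l\omega_{l,i}v(t_{l,i})=\cO(h^r).
\]
The function $\Gamma_{i,j}v$ is $C^{r-j}$ with compact support, so the Euler--Maclaurin formula gives
\[
h\sum_l(\Gamma_{i,j}v)(t_{l,i})=\int\Gamma_{i,j}v+\cO(h^{r-j}).
\]
Combining these estimates with \eqref{eq:node} and Lemma~\ref{lem:weak}, we obtain
\[
\sum_{j<r}h^j\int\Big(\sum_i\Gamma_{i,j}\Big)v=\int Gv+\cO(h^r)\qquad\text{as }h=1/L\to0 .
\]
The integrals do not depend on $h$, so we may compare coefficients. Since $v$ is arbitrary and the functions are continuous, $\sum_i\Gamma_{i,0}=G$ and $\sum_i\Gamma_{i,j}=0$ for $0<j<r$ on all of $[0,1]$. This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:train}}\label{app:train}

In this appendix $f$ and $\ell$ are also $C^3$. We choose the cutoff outside a neighborhood of all trajectories and weights of the continuous iteration. The bounds below show that the discrete iteration stays in this neighborhood.

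\subsection{A-priori estimates}

Label all stages, including the starting stages, by $a$, with nodes $\tau_a$. Add the label $*$ with $\xi_*=\rz_L$ and $\tau_*=1$. Sums over labels exclude $*$. Eliminating the $\ry_l$ gives
\begin{equation}\label{eq:unrolled}
\xi_a=x+h\sum_{a'}\sC_{aa'}f(\xi_{a'},\theta_{\tau_{a'}}),
\end{equation}
where, in particular,
\begin{equation}\label{eq:C}
\sC_{(l,i),(l',j)}=(\sU\sV^{l-1-l'}\sB)_{ij}\quad(l>l'),\qquad
\sC_{*,(l',j)}=(\sd^\top\sV^{L-1-l'}\sB)_j .
\end{equation}
All $\sC_{aa'}$ are bounded, and they vanish if $\tau_{a'}>\tau_a+Ch$. An interval of length $h$ contains the nodes of $\cO(1)$ stages.

Let $h\rp_a$ be the derivative of $E$ with respect to an additive perturbation of the value of $f$ at stage $a$. Then
\begin{equation}\label{eq:stageadj}
\rp_a=\ell'(\xi_*)\sC_{*a}+h\sum_{a'}\rp_{a'}\partial_zf(\xi_{a'},\theta_{\tau_{a'}})\sC_{a'a},\qquad
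L\partial_{\theta_\tau}E=\sum_{\tau_a=\tau}\rp_a\partial_\theta f(\xi_a,\theta_\tau).
\end{equation}
Differentiating a single step shows also that $\rp_{(l,j)}=\lambda_{l+1}\sB_{\cdot j}+\cO(h)$.

\begin{lemma}\label{lem:stab}
If the matrices $J_a$ are bounded and $e_a=h\sum_{a'}\sC_{aa'}J_{a'}e_{a'}+b_a$, then
\[
\max_a|e_a-b_a|\le Ch\sum_a|b_a| .
\]
The maps from $\Theta$ to $\xi$, $\rp$ and $\bar G$ are bounded, together with their first two derivatives, in the supremum norms and uniformly in $L$.
\end{lemma}

\begin{proof}
In the norm $\max_ae^{-\Lambda\tau_a}|e_a|$, the operator $e\mapsto h\sum\sC Je$ has norm at most $C(h+\Lambda^{-1})e^{C\Lambda h}$. This is at most $\frac12$ for a large fixed $\Lambda$ and small $h$. Hence $\max|e_a|\le C\max|b_a|$. Applying this to $e-b$, which solves the same system with data $h\sum\sC Jb$, gives the first claim.

The transposed system is treated in the same way with the weight $e^{\Lambda\tau_a}$. Differentiating \eqref{eq:unrolled} and \eqref{eq:stageadj} once and twice produces systems of these two types with bounded data. Finally, $\bar G$ is a uniformly bounded linear function of $L\nabla_\Theta E$.
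\end{proof}

In the next two lemmas the net is evaluated at $\theta\in C^r$. The first one makes precise the absence of resonance.

\begin{lemma}\label{lem:quad}
Let $s$ be regular.
\begin{itemize}
\item[(i)] The sum $h\sum_{a'}\sC_{aa'}\phi_s(\tau_{a'})$ equals $1$ if $a=*$ or $\tau_a\ge(s+C)h$. It equals $0$ if $\tau_a\le(s-C)h$.
\item[(ii)] If $\pi\in\cP$ is $\cO(1)$ on $[sh,(s+m)h]$, then $h\sum_a\rp_a(\pi\phi_s)(\tau_a)=\int p\,\pi\phi_s+\cO(h)$.
\item[(iii)] Let $A$ be a matrix function on $[0,1]$ whose supremum and total variation are $\cO(1)$. For $v\in\cV_h$ with $\|v\|\le1$,
\[
h\sum_{a'}\sC_{aa'}(Av)(\tau_{a'})=\int_0^{\tau_a}Av+\cO(h),\qquad
h\sum_a\rp_a(Av)(\tau_a)=\int_0^1pAv+\cO(h).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projector of $\sV$ at $1$. For real $s'$, scalar $\pi\in\cP$ and integers $k\ge\lfloor s'+m\rfloor$, we claim that
\begin{equation}\label{eq:proj}
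\sum_l(\phi\pi)(l-s')\sV^{k-l}=\Big(\int\phi\pi\Big)\Pi .
\end{equation}
On the block $I$, this is Lemma~\ref{lem:kernel}(i). On the block $W$, the operator $q(\sS)$ maps $\pi(l)W^{k-l}$ to $\big(\sum_jq_j\pi(l-j)W^j\big)W^{k-l}$. Since $q(W)=0$, it lowers the degree of a matrix polynomial $\pi$. After $r$ applications nothing is left, and Lemma~\ref{lem:kernel}(ii) gives the claim.

Consistency gives $\Pi\sB\se=\su_0$. Part (i) now follows from \eqref{eq:C} by applying \eqref{eq:proj} with $s'=s-c_j$ and summing over $j$.

For (ii), let $k=\max_j\lfloor s-c_j+m\rfloor$, so that $k<L$. For the stages in the sum, $\rp_{(l,j)}=\lambda_{k+1}\sV^{k-l}\sB_{\cdot j}+\cO(h)$. By \eqref{eq:proj}, the sum equals $\lambda_{k+1}\su_0\int\pi\phi_s+\cO(h)$. It remains to show that $\lambda_l\su_0=p(t_l)+\cO(h)$. Put $\hat p_l=\lambda_l(\su_0+h\su_1f_z(t_l))$. Since $\partial_\ry\Phi\,\su_0=\sB\se f_z(t_l)+\cO(h)$ and $\sB\se+\sV\su_1=\su_0+\su_1$, we have
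\[
\hat p_l=\lambda_{l+1}\big(\su_0+h(\su_0+\su_1)f_z(t_l)\big)+\cO(h^2)
=\hat p_{l+1}(I+hf_z(t_l))+\cO(h^2).
\]
This is a first-order scheme for the adjoint equation in \eqref{eq:G}, and $\hat p_L=p(1)+\cO(h)$. Hence $\hat p_l=p(t_l)+\cO(h)$.

For (iii), let the pair $(\Omega_{a'},\Omega)$ be either $(\sC_{aa'},1_{[0,\tau_a]})$ or $(\rp_{a'},p\,1_{[0,1]})$. Note that $\psi_h(\tau-t)=\sum_jd_j\phi_{t/h+j}(\tau)$ and $\sum d_j=1$. By (i) and (ii),
\[
h\sum_{a'}\Omega_{a'}\psi_h(\tau_{a'}-t)=\Omega(t)+\cO(h)
\]
for $t\in[-Mh,1]$ outside a set of measure $\cO(h)$. On that set, both sides are bounded. Write $v=\psi_h*u$, where $\|u\|\le C$ by \eqref{eq:core}, and extend $A$ by its endpoint values. Then
\[
h\sum_{a'}\Omega_{a'}(Av)(\tau_{a'})
=\int h\sum_{a'}\Omega_{a'}\psi_h(\tau_{a'}-t)A(\tau_{a'})u(t)\,dt
=\int\Omega Au+\cO(h).
\]
Here we replaced $A(\tau_{a'})$ by $A(t)$, at a cost of at most $C\int\operatorname{Var}_{[t,t+Mh]}A\,dt=\cO(h)$. Finally, $\Omega A$ has bounded variation, so moving the convolution onto it gives $\int\Omega Av=\int\Omega Au+\cO(h)$.
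\end{proof}

\subsection{The Hessian}

Differentiating \eqref{eq:G} gives
\begin{equation}\label{eq:DG}
DG[\theta]v=Hv+\cK v,\qquad H[\theta](t)=\int p\,\partial_\theta^2f\,d\mu,
\end{equation}
where $\cK v$ collects the terms containing the variations of $z$ and $p$. These variations solve linear ODEs forced by $v$. Hence $\|\cK v\|\le C\|v\|_{L^1}$. If $\theta\in C^1$, then $H$ and $\cK v$ are Lipschitz, with constants $C$ and $C\|v\|$.

\begin{lemma}\label{lem:hessian}
For all $v\in\cV_h$, we have $\|D\bar G[\theta]v-DG[\theta]v\|\le Ch\|v\|$.
\end{lemma}

\begin{proof}
Let $\|v\|=1$. Let $\tilde v=\phi_se$, where $s$ is as in \eqref{eq:fit} and $e$ is a unit vector. Let $w,\tilde w$ solve \eqref{eq:var} for $v,\tilde v$. Then $w$ is Lipschitz and $\tilde w$ has bounded variation, uniformly in $h$. Let $\delta_a,\tilde\delta_a$ be the derivatives of $\xi_a$ in the same directions. Thus
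\[
\delta_a=h\sum_{a'}\sC_{aa'}\big(\partial_zf\,\delta_{a'}+\partial_\theta f\,v(\tau_{a'})\big),
\]
where the Jacobians equal $f_z(\tau_{a'})+\cO(h)$ and $f_\theta(\tau_{a'})+\cO(h)$. The same holds for $\tilde\delta$ and $\tilde v$.

By Lemma~\ref{lem:quad}(iii), the values $w(\tau_a)$ satisfy this system with defect $\cO(h)$. For terms that contain no factor $v$, we use that lemma with a constant in place of $v$. By parts (i) and (iii), the values $\tilde w(\tau_a)$ satisfy their system with defect $\cO(h)$, except at $\cO(1)$ labels $a\ne*$, where the defect is bounded. Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:tangent}
\delta_a=w(\tau_a)+\cO(h),\qquad
\tilde\delta_*=\tilde w(1)+\cO(h),\qquad
h\sum_a|\tilde\delta_a-\tilde w(\tau_a)|=\cO(h).
\end{equation}

Differentiate \eqref{eq:unrolled} twice and use \eqref{eq:stageadj}, and do the same for the ODE. This yields
\begin{align*}
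D^2E[v,\tilde v]&=\ell''(\xi_*)[\delta_*,\tilde\delta_*]
+h\sum_a\rp_aD^2f(\xi_a,\theta_{\tau_a})\big[(\delta_a,v(\tau_a)),(\tilde\delta_a,\tilde v(\tau_a))\big],\\
D^2\cE[v,\tilde v]&=\ell''(z(1))[w(1),\tilde w(1)]
+\int_0^1p\,D^2f(z,\theta)\big[(w,v),(\tilde w,\tilde v)\big]\,dt .
\end{align*}
In the first line, replace $\xi,\delta,\tilde\delta$ by the values of $z,w,\tilde w$. By \eqref{eq:tangent} and $h\sum_a|\tilde v(\tau_a)|\le C$, the cost is $\cO(h)$. The sums containing $\tilde w$ then agree with the corresponding integrals up to $\cO(h)$, by Lemma~\ref{lem:quad}(iii). The terms containing $\tilde v$ are supported in $I_b^+$. There, $D^2f[(w,v),(0,e)]$ is within $\cO(h)$ of a bounded element of $\cP$, by \eqref{eq:core}. Lemma~\ref{lem:quad}(ii) handles these terms. We conclude that
\[
D^2E[v,\tilde v]=D^2\cE[v,\tilde v]+\cO(h).
\]

Write $v=\psi_h*u$ and $D\bar G[\theta]v=\psi_h*\hat u$, with polynomial pieces $\pi_b$ and $\hat\pi_b$. By \eqref{eq:fit}, the last estimate says that $\int(\hat\pi_b-Hv-\cK v)\phi_s=\cO(h)$. Fix $t\in[0,1]$ and a block $I_b$ that meets $[t-Mh,t]$. On $I_b^+$,
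\[
Hv+\cK v=H(t)\pi_b+(\cK v)(t)+\cO(h).
\]
By \eqref{eq:unisolvent}, $\hat u=H(t)u+(\cK v)(t)+\cO(h)$ on $[t-Mh,t]$. Convolving with $\psi_h$ and evaluating at $t$ proves the lemma.
\end{proof}

\subsection{The three cases}

Define functions $\vartheta^0=\theta^0$ and $\vartheta^{k+1}=(1-\eta\alpha)\vartheta^k-\eta\bar G[\vartheta^k]$. Their samples are the $\Theta^k$, and
\begin{equation}\label{eq:affine}
\vartheta^k\in(1-\eta\alpha)^k\theta^0+\cV_h .
\end{equation}
We estimate $e^k=\vartheta^k-\theta^k$. In each case we first need a bound for $\|\theta^k\|_{C^r}$. The differential equations express $z^{(j)}$ and $p^{(j)}$ through $z$, $p$ and $\theta,\dots,\theta^{(j-1)}$. Hence, for $1\le j\le r$,
\begin{equation}\label{eq:tame}
\big\|\partial_t^jG[\theta]-H[\theta]\,\partial_t^j\theta\big\|\le C(\|\theta\|_{C^{j-1}}).
\end{equation}

\begin{proof}[Proof of (a)]
If the $C^{j-1}$ norms are bounded, then \eqref{eq:tame} gives
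\[
\|\partial_t^j\theta^{k+1}\|\le(1+C\eta)\|\partial_t^j\theta^k\|+C\eta .
\]
Induction on $j$ bounds $\|\theta^k\|_{C^r}$ for $k\eta\le T_0$. Theorem~\ref{thm:main} and Lemma~\ref{lem:stab} then give
\begin{equation}\label{eq:onestep}
\|e^{k+1}\|\le(1+C\eta)\|e^k\|+C\eta h^r .
\end{equation}
Since $e^0=0$, the discrete Gronwall inequality proves \eqref{eq:train}.
\end{proof}

\begin{proof}[Proof of (b)]
Put $\mathcal L_*=I-\eta(\alpha I+DG[\theta^*])$, and define $\mathcal L_k$ in the same way at $\theta^k$. The operator $\mathcal L_*$ is self-adjoint on $L^2$ with norm $\varrho<1$. Test it on $L^2$-normalized functions concentrating at a point. Their $L^1$ norms tend to zero, so the part $\cK$ disappears and
\[
|I-\eta(\alpha I+H[\theta^*](t))|\le\varrho\qquad\text{for all }t .
\]
Since $H[\theta^k]\to H[\theta^*]$ uniformly, \eqref{eq:tame} gives $\|\partial_t^j\theta^{k+1}\|\le\frac{1+\varrho}2\|\partial_t^j\theta^k\|+C$ for large $k$, once the lower derivatives are bounded. By induction on $j$, $\sup_k\|\theta^k\|_{C^r}<\infty$.

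By \eqref{eq:DG}, $\|\mathcal L_*e\|\le\varrho\|e\|+C_0\|e\|_{L^2}$. In the equivalent norm
\[
\|e\|_\diamond=\|e\|+\frac{2C_0}{1-\varrho}\|e\|_{L^2},
\]
the operator $\mathcal L_*$ therefore has norm at most $(1+\varrho)/2$. As $\mathcal L_k\to\mathcal L_*$ in operator norm, there are $\varrho_1<1$ and $k_0$ with $\|\mathcal L_k\|_\diamond\le\varrho_1$ for $k\ge k_0$.

Lemmas~\ref{lem:stab} and~\ref{lem:hessian} show that, for continuous $\vartheta$ and $e$,
\begin{equation}\label{eq:lin}
\|D\bar G[\vartheta]e-DG[\theta^k]e\|\le C\big(h+\|\vartheta-\theta^k\|\big)\|e\|+C\dist(e,\cV_h).
\end{equation}
By \eqref{eq:affine} and \eqref{eq:approx}, $\dist(e^k,\cV_h)\le Ch^r$. Integrate \eqref{eq:lin} along the segment from $\theta^k$ to $\vartheta^k$ and use Theorem~\ref{thm:main}. For $k\ge k_0$, we obtain
\[
\|e^{k+1}\|_\diamond\le\big(\varrho_1+Ch+C\|e^k\|_\diamond\big)\|e^k\|_\diamond+Ch^r .
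\]
Part (a) gives $e^k=\cO(h^r)$ for $k\le k_0$. For a large fixed $C_1$ and small $h$, the last inequality preserves the bound $\|e^k\|_\diamond\le C_1h^r$. This proves \eqref{eq:train}.

Finally, let $\Delta^k=\vartheta^{k+1}-\vartheta^k$. By \eqref{eq:affine}, $\dist(\Delta^k,\cV_h)\le C\alpha(1-\eta\alpha)^k$. For large $k$ and small $h$, \eqref{eq:lin} gives
\[
\|\Delta^{k+1}\|_\diamond\le\tfrac{1+\varrho_1}2\|\Delta^k\|_\diamond+C\alpha(1-\eta\alpha)^k .
\]
The increments are summable, so $\Theta^k$ converges.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\sR$ be the residual vector of the net, and let $\bar\cJ$ collect the modified gradients of its entries. By linearity, $G=\cJ R$ and $\bar G=\bar\cJ\sR$. Lemmas~\ref{lem:weak} and~\ref{lem:stab}, Theorem~\ref{thm:main} and \eqref{eq:tame} apply with any entry of the residual in the role of the loss. Put $R^k=R(\theta^k)$ and $\sR^k=\sR(\vartheta^k)$. Then
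\[
R^{k+1}=(I-\eta\cM^k)R^k,\qquad \sR^{k+1}=(I-\eta\bar\cM^k)\sR^k,
\]
where
\[
\cM^k=\int_0^1DR\big((1-s)\theta^k+s\theta^{k+1}\big)\cJ[\theta^k]\,ds,\qquad
\bar\cM^k=\int_0^1D\sR\big((1-s)\vartheta^k+s\vartheta^{k+1}\big)\bar\cJ[\vartheta^k]\,ds .
\]
The matrices $\cM^k$ converge to the Gram matrix. Thus $\limsup_k|I-\eta\cM^k|<1$, and $R^k\to0$ geometrically. Once the lower derivatives are bounded, \eqref{eq:tame} gives
\[
1+\|\partial_t^j\theta^{k+1}\|\le(1+C|R^k|)\big(1+\|\partial_t^j\theta^k\|\big).
\]
By induction on $j$, the functions $\theta^k$ and $\cJ[\theta^k]$ are bounded in $C^r$.

Put $\varepsilon_k=h^r+\|e^k\|$. Theorem~\ref{thm:main} and Lemma~\ref{lem:stab} give $\|\bar\cJ[\vartheta^k]-\cJ[\theta^k]\|\le C\varepsilon_k$, and \eqref{eq:onestep} gives $\varepsilon_{k+1}\le C\varepsilon_k$. In $\bar\cM^k$ we may therefore replace $\vartheta^k,\vartheta^{k+1},\bar\cJ[\vartheta^k]$ by $\theta^k,\theta^{k+1},\cJ[\theta^k]$ at a cost of $C\varepsilon_k$. Lemma~\ref{lem:weak}, with the columns of $\cJ[\theta^k]$ as test functions, then yields
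\[
|\bar\cM^k-\cM^k|\le C\varepsilon_k .
\]
So there are $k_0$, $\varepsilon_*>0$ and $\varrho<1$, independent of $h$, such that $|I-\eta\bar\cM^k|\le\varrho$ whenever $k\ge k_0$ and $\varepsilon_k\le\varepsilon_*$. For such $k$, subtracting the two iterations shows that $b_k=|\sR^k-R^k|$ satisfies
\[
b_{k+1}\le\varrho\,b_k+C|R^k|\varepsilon_k,\qquad
\varepsilon_{k+1}\le\varepsilon_k+C_1b_k+C|R^k|\varepsilon_k .
\]
Hence $\Lambda_k=\varepsilon_k+C_1b_k/(1-\varrho)$ obeys $\Lambda_{k+1}\le(1+C|R^k|)\Lambda_k$. Part (a), Lemma~\ref{lem:stab} and Assumption~\ref{as:scheme}c) give $\Lambda_{k_0}=\cO(h^r)$. The product $\prod_k(1+C|R^k|)$ is finite. For small $h$, induction therefore gives $\varepsilon_k\le\Lambda_k\le Ch^r\le\varepsilon_*$ for all $k\ge k_0$, which proves \eqref{eq:train}.

It follows also that $|\sR^{k+1}|\le\varrho|\sR^k|$ for $k\ge k_0$. Thus $E(\Theta^k)\to0$ geometrically. Since $\|\vartheta^{k+1}-\vartheta^k\|\le C|\sR^k|$, the weights converge.
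\end{proof}

\end{document}
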